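# From Two Marginals to Many: Last-Iterate Rates for Sinkhorn and Random Bregman Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative proportional fitting (IPF), which includes the multi-marginal Sinkhorn algorithm, matches a distribution to $T$ prescribed marginals by KL-projecting onto one marginal at a time. We ask how well the $k$-th iterate fits all the marginals, given only that a solution lies within KL divergence $H$ of the initialization. For two marginals the error is $O(H/k)$, and random Euclidean projections attain nearly this rate for any number of sets. We show that neither guarantee extends to IPF with three or more marginals.

For every $T\ge3$, fixed orderings admit no rate for the KL projection residual, while under random orderings its worst case is $\Theta(H\min\{1,\sqrt{T/k}\})$. The upper bound holds for all Bregman projections. If all target probabilities are at least $\beta$, we prove a polynomial rate independent of $T$, with exponent of order $1/\log(1/\beta)$. This exponent is optimal up to a factor $\log\log(1/\beta)$: with $H=O(\log^2k)$, the $k$-th iterate can have constant error in total variation. Finally, a softened update restores the optimal $O(H/k)$ rate in squared total variation, with no dependence on $T$ or $\beta$.

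## 1. Introduction

Many learning algorithms handle a collection of constraints by enforcing one at a time, changing the model as little as possible. When the model is a distribution and the constraints are marginals, this procedure is *iterative proportional fitting* (Deming and Stephan, 1940; Csiszár, 1975). It is a standard way to fit maximum-entropy models. It is also the Sinkhorn algorithm for entropic optimal transport with two or more marginals (Cuturi, 2013; Benamou et al., 2015), and the reweighting step of AdaBoost has the same form (Kivinen and Warmuth, 1999).

Each update may undo earlier ones, so we would like to know how well the current iterate satisfies the whole collection. Linear convergence rates are available, but they degrade as the costs grow or the regularization shrinks (Carlier, 2022). Two lines of work give guarantees free of such condition numbers.

The first concerns two marginals. Léger (2021) showed that Sinkhorn's marginal error is $O(H/k)$, where $H$ is the KL divergence of a solution from the initialization. The second concerns Euclidean projections onto any number of convex sets in random order. Evron et al. (2025) proved an $O(k^{-1/4})$ last-iterate bound on the mean squared distance to the sets, depending only on the initial distance to their intersection. Subsequent analyses of stochastic gradient descent (SGD) improve this to $O(k^{-1/2})$ (Attia et al., 2025) and $\widetilde O(1/k)$ (Schliserman and Koren, 2026).

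For Bregman projections onto many sets, a telescoping sum controls a randomly selected iterate. To our knowledge, the corresponding question for the last iterate has remained open:

*Does the last iterate of random Bregman projections, and of multi-marginal Sinkhorn in particular, converge at a rate that depends only on the initial divergence?*

The answer is no, and we quantify the additional dependence that is needed.

**Summary of Contributions.**

- We determine the worst-case projection residual under random orderings, up to absolute constants, for all $T\ge3$ and all $k$. For fixed orderings, we show that the two-marginal guarantee fails completely once a third marginal is added.
- We prove a last-iterate rate for IPF that is independent of the number of marginals and of the costs. Its exponent depends on the smallest target probability, and a lower bound in total variation shows that this dependence is nearly optimal.
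- We show that bounding and gradually damping the update gives an $O(H/k)$ rate in squared total variation on every instance.

## 2. Main Setting: Iterative Proportional Fitting

**Notation.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

Let $\mathcal X$ be a finite set and $p_0$ a strictly positive distribution on it. Constraint $i\in[T]$ consists of a partition of $\mathcal X$ into nonempty *cells* and a strictly positive *target* distribution $\mu_i$ on these cells. For a distribution $p$ on $\mathcal X$, write $p^i$ for its vector of cell masses. Let $c_i(x)$ be the cell containing $x$.

> **Scheme 1 (IPF).** Given an ordering $i_1,\dots,i_k\in[T]$, set $p_t=\Pi_{i_t}p_{t-1}$, where
> $$(\Pi_ip)(x)=p(x)\,\frac{\mu_i(c_i(x))}{p^i(c_i(x))}.$$

We call this ratio the *multiplier* of the cell. The distribution $\Pi_ip$ minimizes $\mathrm{KL}(q\|p)$ subject to $q^i=\mu_i$. An ordering is *random* if its indices are independent and uniform on $[T]$.

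**Assumption (Joint Feasibility).** Some distribution $p_\star$ satisfies $p_\star^i=\mu_i$ for all $i$, and $\mathrm{KL}(p_\star\|p_0)\le H$.

**Definition (Residuals).**
$$
R(p)=\frac1T\sum_{i=1}^T\mathrm{KL}(\mu_i\|p^i),\qquad
F(p)=\frac1T\sum_{i=1}^T\mathrm{KL}(p^i\|\mu_i),\qquad
V(p)=\frac1T\sum_{i=1}^T\mathrm{TV}(p^i,\mu_i)^2 .
$$

Since $\mathrm{KL}(\mu_i\|p^i)=\mathrm{KL}(\Pi_ip\|p)$, the *projection residual* $R$ is the analogue of the mean squared distance to the constraint sets. The *forward residual* $F$ measures the error in the direction used by Léger. By Pinsker's inequality, $2V\le\min\{R,F\}$.

**Remark (Multi-marginal Sinkhorn).** Sinkhorn's algorithm is the case where $\mathcal X$ is a product of $T$ sets, partition $i$ records the $i$-th coordinate, and $-\log p_0$ is the rescaled cost. Every instance above can be put in this form (App. B.1), so our lower bounds apply to it.

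## 3. Reduction: From Marginal Fitting to a Regret Inequality

For any distribution $\nu$ and any positive $p$, substituting the update gives the standard identity
$$
\mathrm{KL}(\nu\|p)-\mathrm{KL}(\nu\|\Pi_ip)=\sum_c\nu^i(c)\log\frac{\mu_i(c)}{p^i(c)}=\mathrm{KL}(\nu^i\|p^i)-\mathrm{KL}(\nu^i\|\mu_i).\tag{1}
$$
Taking $\nu=p_\star$ shows that $\sum_{t\ge0}\mathbb E R(p_t)\le H$ under a random ordering. Thus $H$ is a total budget, and the question is how much of it can be spent at one prescribed time.

With two alternating marginals, data processing gives, for $t\ge3$,
$$\mathrm{KL}(p_{t+1}\|p_t)\le\mathrm{KL}(p_{t-1}\|p_t)\le\mathrm{KL}(p_{t-1}\|p_{t-2}).$$
This monotonicity turns the budget into an $O(H/k)$ bound on both $R$ and $F$ (Léger, 2021; Nutz, 2022). With more marginals, we instead compare the trajectory to its own earlier iterates, using the following consequence of (1).

**Reduction 1.** *Suppose all target probabilities are at least $\beta$, and let $\Lambda=2+\log(1/\beta)$. Then, for all $\nu$, positive $p$, and $i$,*
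$$
\mathrm{KL}(\nu\|p)-\mathrm{KL}(\nu\|\Pi_ip)\ \ge\ \frac1\Lambda\,\mathrm{KL}(p^i\|\mu_i)-2\,\mathrm{KL}(\nu^i\|\mu_i).
$$

The proof is in App. C.

## 4. Rates for IPF and Bregman Projections

**Table 1.** Worst-case last-iterate residuals, divided by $H$. The first row is prior work.

| Setting | Ordering | Residual | Rate |
|---|---|---|---|
| $T=2$ | alternating | $R,F$ | $O(1/k)$ |
| $T\ge3$ | any fixed | $R,F$ | $\Omega(1)$ |
| $T\ge3$ | random | $R$ | $\Theta(\min\{1,\sqrt{T/k}\})$ |
| $T\ge3$ | random | $F$ | $\Omega(1)$ |
| any $T$, targets $\ge\beta$ | random | $F,V$ | $O(\Lambda k^{-1/(2\Lambda)})$ |
| any $T$, softened update | random | $V$ | $\Theta(1/k)$ |

### 4.1 The Exact Rate for $T$ Constraints

Our first upper bound uses only two properties of Bregman projections onto convex sets with a common point $x_\star$ (Bregman, 1967). For the divergence $D\ge0$, these are
$$
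\Pi_i\Pi_ix=\Pi_ix,\qquad D(x_\star,\Pi_ix)+D(\Pi_ix,x)\le D(x_\star,x).\tag{2}
$$

**Theorem 1 (Random Bregman Projections).** *Let $T\ge2$ maps satisfy (2), let $D(x_\star,x_0)\le H$, and set $x_t=\Pi_{i_t}x_{t-1}$ under a random ordering. For every $k\ge1$,*
$$
\mathbb E\Big[\frac1T\sum_{i=1}^TD(\Pi_ix_k,x_k)\Big]\le H\min\Big\{1,\sqrt{2T/k}\Big\}.
$$
*In particular, this bounds $\mathbb E R(p_k)$ for IPF.*

The proof exploits only the wasted steps: drawing an index twice in a row does nothing, so the number of effective steps is uncertain. Nevertheless, the bound is tight.

**Theorem 2 (Three or More Marginals).** *Let $T\ge3$, $k\ge1$ and $H>0$. Each of the following holds on some IPF instance with at most $T+4$ points.*

1. *Under a random ordering, $\mathbb E R(p_k)\ge\frac{H}{162}\min\{1,\sqrt{T/k}\}$.*
2. *Under any ordering fixed in advance, $R(p_k)\ge H/6$.*
3. *Under a random ordering, or any ordering fixed in advance, $\mathbb E F(p_k)\ge H/18$.*

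**Proof Idea.** A heavy cell is kept full by a decoy point. One constraint almost erases the decoy. Before the heavy cell is visited again, a light cell restores a replacement, which is cheap because that cell has little mass. Each restoration also multiplies a counter point in the light cell. After a prescribed number of restorations, the counter dominates that cell and restoration stops. The heavy cell then empties, and refilling it costs most of the budget. Both theorems are proved in App. B.

### 4.2 A Rate Independent of the Number of Constraints

Theorem 1 says nothing when $k\le T$, as happens when each step brings a new feature. In that regime, a lower bound on the targets suffices for a polynomial rate.

**Theorem 3.** *Suppose all target probabilities are at least $\beta$, and let $\Lambda=2+\log(1/\beta)$. Under a random ordering, for every $T$ and $k$,*
$$
2\,\mathbb E V(p_k)\le\mathbb E F(p_k)\le\Lambda H\Big(\frac2{k+2}\Big)^{1/(2\Lambda)}.
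$$

This follows from Reduction 1 and the lemma in Section 5 (see App. C). For example, AdaBoost's reweighting for a randomly drawn binary hypothesis has $\beta=1/2$. If its constraints on $n$ examples are jointly feasible, then $H\le\log n$ from the uniform initialization. The expected squared edge at round $k$ is therefore $O(k^{-0.18}\log n)$, whatever the number of hypotheses.

### 4.3 No Universal Polynomial Rate, Even in Total Variation

The instances of Theorem 2 exploit the unboundedness of KL divergence. The next result shows a failure in total variation as well.

**Theorem 4.** *For all sufficiently large $k$, there is an instance with $T=k^3$, $H=O(\log^2k)$, and all target probabilities at least $k^{-49}$, on which a random ordering gives*
$$\mathbb E V(p_k)\ge1/5.$$
*The same holds for sampling without replacement.*

On this instance, the expected residual averaged over the first $k$ iterates is $O(\log^2k/k)$. Rescaling (App. B.1) also gives instances with $H\le1$ and $\mathbb E V(p_k)=\Omega(1/\log^4k)$.

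Theorem 4 shows that the exponent in Theorem 3 is nearly optimal. Suppose that $\mathbb E V(p_k)\le C(\Lambda H)^Ck^{-\alpha(\Lambda)}$ on all instances with targets at least $\beta$, for an absolute constant $C$. Taking $k=\lfloor\beta^{-1/49}\rfloor$ gives $\log k=\Theta(\Lambda)$ and $H=O(\Lambda^2)$. Hence $\alpha(\Lambda)=O(\log\Lambda/\Lambda)$.

**Proof Idea.** We use many families of decoys. A counter stops replenishing family $s$ at time $s$, and its members are suppressed at a rate of about $\log k/(k-s)$ per step. Some members survive long enough to keep the mass of the true solution small, but all are negligible by time $k$. The iterate therefore moves to decoys that violate more and more of the constraints. The total cost is of order $\sum_{s<k}\log k/(k-s)=O(\log^2k)$. The proof is in App. D.

## 5. A Last-Iterate Bound for Multiplicative Updates

The following lemma is the suffix argument of Shamir and Zhang (2013). Evron et al. (2025) adapted that argument to exact projections, where the iterate and the comparator carry unequal coefficients. We state this version for KL divergence and time-varying coefficients.

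**Lemma 5.** *Let $\Psi_1,\dots,\Psi_T$ be finite nonnegative functions vanishing at $p_\star$, and let $\Psi$ be their average. Under a random ordering, suppose each $p_t$ is a positive distribution determined by $i_1,\dots,i_t$. Suppose also that, for $t\in[k+1]$ and all distributions $\nu$,*
$$
\mathrm{KL}(\nu\|p_{t-1})-\mathrm{KL}(\nu\|p_t)\ge a_t\Psi_{i_t}(p_{t-1})-b_t\Psi_{i_t}(\nu),
$$
*with constants $0<a_t\le b_t$. Then, with $B_s=\sum_{t=s}^{k+1}b_t$,*
$$
\mathbb E\Psi(p_k)\le\frac H{a_{k+1}}\prod_{s=1}^k\Big(1-\frac{a_s}{B_s}\Big).
$$

**Proof.** Put $e_t=\mathbb E\Psi(p_{t-1})$ and $S_s=\sum_{t=s}^{k+1}a_te_t$. Summing the hypothesis with $\nu=p_\star$ gives $S_1\le H$. Now sum it over $t\ge s$ with $\nu=p_{s-1}$, which is independent of $i_s,\dots,i_{k+1}$. The left side telescopes to a nonpositive number, so $S_s\le B_se_s$. Hence
$$S_{s+1}=S_s-a_se_s\le(1-a_s/B_s)S_s.$$
Iterate, and use $S_{k+1}=a_{k+1}\mathbb E\Psi(p_k)$. ∎

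## 6. Extension: A Universal $O(1/k)$ Rate for Softened Updates

Both lower bounds rely on extreme multipliers. We can exclude these by replacing the log-ratio in the update with a bounded function of it.

> **Scheme 2 (Softened IPF).** At step $t$, let $q=p_{t-1}^{i_t}$ and $\mu=\mu_{i_t}$. Set
> $$p_t(x)\propto p_{t-1}(x)\,e^{\theta_t\,g(c_{i_t}(x))},\qquad g(c)=\frac{\mu(c)-q(c)}{\mu(c)+q(c)},\qquad\theta_t=\frac{k+2-t}{4(k+1)}.$$

A step costs the same as an IPF step, up to a constant factor. The linearly decaying schedule is borrowed from Euclidean last-iterate analysis (Zamani and Glineur, 2023; Levinstein et al., 2025).

**Theorem 6.** *Under a random ordering, Scheme 2 satisfies $\mathbb E V(p_k)\le120H/(k+2)$ on every jointly feasible instance.*

For $1\le H\le k$, no method that sees only the $k$ sampled constraints can improve on this rate by more than a constant factor. Both claims are proved in App. E.

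## 7. Discussion

**The Role of Randomness.** With three or more marginals, no fixed ordering gives a bound on $R(p_k)$ that depends only on $H,T,k$ and vanishes as $k$ grows. Independent sampling gives such a bound, and in the worst case its entire benefit comes from occasionally repeating an index.

**Scope of the Lower Bounds.** The hard instances depend on the horizon and have very large costs. They are consistent with linear convergence on each fixed instance with finite costs. They show that $H$ alone does not tell us when the last iterate becomes accurate.

**Future Work.** A factor $\log\Lambda$ separates the upper and lower bounds on the exponent in Theorem 3. Also, for fixed $T\ge3$, we have determined the worst case of $R$ but not that of $V$, which could decay faster than $k^{-1/2}$.

## References

- Attia, Schliserman, Sherman, Koren (2025). Fast last-iterate convergence of SGD in the smooth interpolation regime.
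- Benamou, Carlier, Cuturi, Nenna, Peyré (2015). Iterative Bregman projections for regularized transportation problems. *SIAM J. Sci. Comput.*
- Birgé, Massart (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli.*
- Bregman (1967). The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Comput. Math. Math. Phys.*
- Carlier (2022). On the linear convergence of the multimarginal Sinkhorn algorithm. *SIAM J. Optim.*
- Cominetti, Soto, Vaisman (2014). On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.*
- Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*
- Cuturi (2013). Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS.*
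- Deming, Stephan (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.*
- Dragomir, Even, Hendrikx (2021). Fast stochastic Bregman gradient methods: sharp analysis and variance reduction. *ICML.*
- Drori, Shamir (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML.*
- Evron, Levinstein, Schliserman, Sherman, Koren, Soudry, Srebro (2025). From continual learning to SGD and back: better rates for continual linear models. arXiv:2504.04579.
- Kivinen, Warmuth (1999). Boosting as entropy projection. *COLT.*
- Kostić, Salzo (2023). The method of randomized Bregman projections for stochastic feasibility problems. *Numer. Algorithms.*
- Léger (2021). A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.*
- Levinstein et al. (2025). Optimal rates in continual linear regression via increasing regularization.
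- Lin, Ho, Cuturi, Jordan (2022). On the complexity of approximating multimarginal optimal transport. *JMLR.*
- Liu, Zhou (2024). Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR.*
- Mishchenko (2019). Sinkhorn algorithm as a special case of stochastic mirror descent.
- Nutz (2022). *Introduction to Entropic Optimal Transport.* Lecture notes.
- Schliserman, Koren (2026). Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.
- Shamir, Zhang (2013). Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML.*
- Zamani, Glineur (2023). Exact convergence rate of the last iterate in subgradient methods.

## Appendix A. Related Work

**Multi-marginal Sinkhorn.** The linear rate of Carlier (2022) depends exponentially on the range of the cost. Lin et al. (2022) analyze a greedy ordering with a stopping rule, with bounds depending on the costs and marginals. Kostić and Salzo (2023) prove almost sure convergence of random Bregman projections, and instance-dependent linear rates for affine sets. These results do not bound a prescribed iterate in terms of $H$ and $T$ alone.

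**Mirror Descent.** IPF is entropic mirror descent with unit step on $\mathrm{KL}(p^i\|\mu_i)$ (Mishchenko, 2019; Léger, 2021). Without strong convexity, the guarantees of Dragomir et al. (2021) under relative smoothness are averaged over time. The last-iterate bounds of Liu and Zhou (2024) require regularity with respect to a norm, which these losses lack near the boundary of the simplex.

**Timing Arguments.** Binomial smoothing also underlies the $k^{-1/2}$ rate for averaged nonexpansive iterations (Cominetti et al., 2014). Drori and Shamir (2020) show that a large gradient can be made to appear at a prescribed time in nonconvex optimization. Our examples produce a similar effect in a linear feasibility problem.

## Appendix B. Proofs for Section 4.1

### B.1 Two Transformations of an Instance

**Rescaling.** Fix $\lambda\in(0,1)$. Multiply $p_0$ and $p_\star$ by $\lambda$, and add a point with mass $1-\lambda$ under both, forming its own cell in every partition. The new cell always has multiplier one, and all other multipliers are unchanged. Thus $\mathrm{KL}(p_\star\|p_0)$, $R$ and $F$ are multiplied by $\lambda$, and $V$ by $\lambda^2$.

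**Product form.** Push all distributions forward under $x\mapsto(c_1(x),\dots,c_T(x))$. This commutes with the updates, preserves residuals, and does not increase $\mathrm{KL}(p_\star\|p_0)$. The result is a Sinkhorn instance, possibly with infinite costs. To make the costs finite, mix its initialization with a small multiple of the uniform distribution. All cell masses were positive before mixing, so by continuity the changes in $H$ and in the first $k$ residuals can be made arbitrarily small.

### B.2 Proof of Theorem 1

The quantity to be bounded equals $\mathbb E D(x_{k+1},x_k)$, which is at most $H$ by (2). This settles $k=1$, so assume $k\ge2$.

Let $j_1,j_2,\dots$ be a walk on $[T]$ with $j_1$ uniform and $j_{n+1}$ uniform on $[T]\setminus\{j_n\}$. A random ordering can be generated by starting at $j_1$ and then tossing an independent coin at each step. With probability $1/T$ we repeat the current index, and otherwise we advance along the walk.

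Let $\tilde x_n=\Pi_{j_n}\cdots\Pi_{j_1}x_0$ and $d_n=\mathbb E D(\tilde x_n,\tilde x_{n-1})$. By (2), $\sum_nd_n\le H$, and a repeated index neither moves the iterate nor incurs any divergence. Thus $x_k=\tilde x_N$, where $N-1\sim\mathrm{Bin}(k-1,1-1/T)$ is independent of the walk. Therefore
$$
\mathbb E D(x_{k+1},x_k)=\Big(1-\frac1T\Big)\sum_n\Pr(N=n)\,d_{n+1}\le H\max_n\Pr(N=n).
$$
The variance of $N$ is $\sigma^2\ge k/(4T)$. On $[-\pi,\pi]$, its characteristic function has modulus at most $e^{-2\sigma^2\sin^2(\omega/2)}\le e^{-2\sigma^2\omega^2/\pi^2}$. Fourier inversion gives
$$\Pr(N=n)\le\sqrt{\pi/(8\sigma^2)}\le\sqrt{2T/k}.\qquad∎$$

### B.3 Proof of Theorem 2

**Construction.** Split $[T]$ into classes $\mathcal A$ and $\mathcal B$, with $|\mathcal A|\ge1$ and $|\mathcal B|\ge2$, and fix an integer $N\ge0$. The points are $o,u,y,x_1,\dots,x_T$. For small $\varepsilon>0$, put
$$
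p_\star(u)=\frac12,\qquad p_\star(y)=\frac1{4(N+1)},\qquad p_\star(x_j)=\varepsilon,
$$
and give the remaining mass to $o$. The targets are the cell masses of $p_\star$ in the following partitions.

- For $i\in\mathcal A$: the cell $\{y,x_i\}$, the singletons $\{x_j\}$ for $j\in\mathcal A\setminus\{i\}$, the *heavy cell* $\{u\}\cup\{x_j:j\in\mathcal B\}$, and $\{o\}$.
- For $i\in\mathcal B$: the cell $\{y,x_i\}$, the singletons $\{x_j\}$ for $j\in\mathcal B\setminus\{i\}$, and $\{o,u\}\cup\{x_j:j\in\mathcal A\}$.

At all times, one index of each class is *marked*. The initial marks are arbitrary, and drawing an index moves the mark of its class to it. A *tick* is a draw of an unmarked index.

Let $p_0(x)\propto\varepsilon^{v_0(x)}$, where $v_0$ is the following pattern with $m=N$:
$$
v(o)=0,\quad v(u)=1,\quad v(y)=m,\quad v(x_j)=\begin{cases}0&j\text{ marked},\\1&j\text{ unmarked}.\end{cases}\tag{3}
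$$
As $\varepsilon\to0$ with everything else fixed,
$$
H_\varepsilon:=\mathrm{KL}(p_\star\|p_0)=\Big(\frac12+\frac N{4(N+1)}+o(1)\Big)\log\frac1\varepsilon .\tag{4}
$$

**Dynamics.** Along any fixed ordering, induction gives $p_t(x)=\Theta(\varepsilon^{v_t(x)})$, with the following rule. A singleton $\{x_j\}$ is reset to exponent 1. Every other cell has target mass $\Theta(1)$, so its smallest exponent is subtracted from all its exponents.

Suppose (3) holds and $i$ is drawn. The cell containing $o$ has minimum exponent zero. So does the heavy cell, because it contains the marked point of $\mathcal B$. Only $y$ and the points $x_j$ in the class of $i$ can therefore change exponent.

- If $i$ is marked, no exponent changes.
- If $i$ is unmarked and $m\ge1$, the cell $\{y,x_i\}$ has minimum 1. Then $v(x_i)$ becomes 0, $v(y)$ becomes $m-1$, and the previously marked point is reset to 1. Thus (3) holds with $m-1$.
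- If $i\in\mathcal B$ is unmarked and $m=0$, then $v(x_i)$ stays at 1 and the previously marked point is reset to 1. The heavy cell now has mass $\Theta(\varepsilon)$.

For distributions on at most $T+3$ cells and any cell $c$,
$$\mathrm{KL}(q\|q')\ge q(c)\log\frac1{q'(c)}-\log(T+3).$$
The coefficient in (4) tends to a limit below $3/4$, and there are finitely many orderings of length $k$. Hence the following hold for all of them once $\varepsilon$ is small enough.

**(A)** *If steps $1,\dots,k-1$ contain exactly $N$ ticks and $i_k\in\mathcal B$ is unmarked, then $\mathrm{KL}(\mu_i\|p_k^i)\ge H_\varepsilon/2$ for every $i\in\mathcal A$.* Indeed, the heavy cell has target at least $1/2$ and mass $\Theta(\varepsilon)$.

**(B)** *If $N=k$ and $i_k\in\mathcal A$, then $\mathrm{KL}(p_k^i\|\mu_i)\ge H_\varepsilon/2$ for every unmarked $i\in\mathcal B$.* Indeed, (3) still holds and the heavy cell has just been fitted. The marked point of $\mathcal B$ therefore has mass $1/2+o(1)$, while in partition $i$ it is a singleton with target $\varepsilon$.

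Since $H_\varepsilon\to\infty$, rescaling replaces $H_\varepsilon$ by the prescribed $H$, at the cost of one more point.

**Part 1.** Take $|\mathcal A|=\lfloor T/2\rfloor$, so that $|\mathcal A|(|\mathcal B|-1)/T^2\ge1/9$. Exactly two indices are marked at each time, so the number of ticks in $k-1$ steps is $\mathrm{Bin}(k-1,1-2/T)$. Its variance is $\sigma^2\le2k/T$. Let $N$ be its mode. By Chebyshev's inequality, the mode has probability at least
$$
\frac{3/4}{4\sigma+1}\ge\frac19\min\{1,\sqrt{T/k}\}.
$$
Given the past, $i_k$ is an unmarked index of $\mathcal B$ with probability $(|\mathcal B|-1)/T$. On the intersection of these events, (A) gives $R(p_k)\ge|\mathcal A|H/(2T)$. Multiplying the three factors proves the claim.

**Part 2.** Deleting consecutive repetitions does not change the final iterate, so assume $i_{k-1}\ne i_k$. If $k=1$, let $i_0$ be any other index and mark it initially. Take $\mathcal B=\{i_{k-1},i_k\}$, and let $N$ be the number of ticks in the first $k-1$ steps. Then (A) gives $R(p_k)\ge(T-2)H/(2T)\ge H/6$.

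**Part 3.** Take $N=k$. For a random ordering, use the classes of Part 1. Then (B) gives
$$\mathbb E F(p_k)\ge\frac{|\mathcal A|}T\cdot\frac{|\mathcal B|-1}T\cdot\frac H2\ge\frac H{18}.$$
For a fixed ordering, take $\mathcal A=\{i_k\}$, which gives $F(p_k)\ge H/6$. ∎

## Appendix C. Proofs for Section 4.2

**Proof of Reduction 1.** Write $q=p^i$, $\mu=\mu_i$ and $h^2=\sum_c(\sqrt{q(c)}-\sqrt{\mu(c)})^2$. By Jensen's inequality,
$$
\mathrm{KL}(\nu^i\|q)+\mathrm{KL}(\nu^i\|\mu)\ge-2\log\sum_c\sqrt{q(c)\mu(c)}\ge h^2 .
$$
So (1) is at least $h^2-2\,\mathrm{KL}(\nu^i\|\mu)$.

It remains to show that $\mathrm{KL}(q\|\mu)\le\Lambda h^2$. This is a known comparison (Birgé and Massart, 1998), and we include its proof. For $r\ge0$,
$$
r\log r-r+1=\int_1^{\sqrt r}4s\log s\,ds\le\big(2+\max\{0,\log r\}\big)(\sqrt r-1)^2 .
$$
Here we used $-s\log s\le1-s$ for $s\le1$, and $s\log s\le(s-1)(1+\log s)$ for $s\ge1$. Take $r=q(c)/\mu(c)\le1/\beta$, multiply by $\mu(c)$, and sum over cells. ∎

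**Proof of Theorem 3.** Apply Lemma 5 with $\Psi_i(p)=\mathrm{KL}(p^i\|\mu_i)$, $a_t=1/\Lambda$ and $b_t=2$. Since $\sum_{n=2}^{k+1}1/n\ge\log\frac{k+2}2$,
$$
\mathbb E F(p_k)\le\Lambda H\prod_{n=2}^{k+1}\Big(1-\frac1{2\Lambda n}\Big)\le\Lambda H\Big(\frac2{k+2}\Big)^{1/(2\Lambda)}.\qquad∎
$$

## Appendix D. Proof of Theorem 4

We first draw the partitions independently from a distribution, and pass to $k^3$ partitions at the end. Throughout, $k$ is sufficiently large. Set
$$
L=\log k,\quad\delta=k^{-8},\quad\beta=(\delta/2)^6,\quad K=k\log(1/\beta),\quad M=12kK,\quad G=\lfloor128L\rfloor+1 .
$$
Note that $\beta\ge k^{-49}$.

### D.1 Construction

For each *deadline* $s\in\{0,\dots,k\}$, create $k^3$ *lines*, giving $n\le2k^4$ lines in total. A line with deadline $s$ has rate
$$
\gamma_s=\min\Big\{\frac12,\frac{64L}{k-s}\Big\},\qquad\gamma_k=\frac12 .
$$
It is *slow* if $\gamma_s<1/2$, and *fast* otherwise. Line $\ell$ consists of a *counter* $y_\ell$ and *decoys* $x_{\ell,j}$, one for each *slot* $j\in\{0,\dots,k^3\}$. There are at most $2k^7$ decoys. Add two more points, $u$ and $z$.

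The feasible distribution gives no mass to the decoys, and
$$
p_\star(y_\ell)=\delta,\qquad p_\star(z)=\beta,\qquad p_\star(u)=1-n\delta-\beta\ge1-3k^{-4}.
$$

To draw a partition, pick a slot $j$ uniformly from $[k^3]$. Independently, *flag* each decoy with probability equal to the rate of its line. The cells are:

- a *birth cell* $\{x_{\ell,j},y_\ell\}$ for each line, with target $\delta$;
- the *kill cell*, containing $z$ and all flagged decoys outside slot $j$, with target $\beta$;
- the *main cell*, containing $u$ and all remaining decoys, with target $p_\star(u)$.

The initialization is
$$
p_0(u)=(\delta/2)^{G+1},\quad p_0(z)=\beta,\quad p_0(y_\ell)=e^{-(s+1/2)M},\quad p_0(x_{\ell,j})=e^{-M}\ \ (j\ge1),
$$
where $s$ is the deadline of $\ell$. The remaining mass is at least $1/2$. It is spread equally over the decoys in slot 0, so each receives at least $\delta/2$. We have
$$
\mathrm{KL}(p_\star\|p_0)\le(G+1)\log(2/\delta)+n\delta(k+1)M=O(\log^2k),
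$$
because the second term is at most $48\log(1/\beta)/k$.

### D.2 A Likely Event

Let $j_t$ be the slot drawn at step $t$, with $j_0=0$. Let $w_t=\lfloor L/\gamma_t\rfloor\ge1$. Consider the following events.

- **(E1)** The slots $j_1,\dots,j_k$ are distinct.
- **(E2)** For each $0\le t<k$, some line $\ell$ with deadline $t$ has $x_{\ell,j_t}$ unflagged at all steps $t+1,\dots,\min\{t+w_t,k\}$.
- **(E3)** For each $0\le t<k$, some line $\ell$ with deadline $k$ has $x_{\ell,j_t}$ flagged at step $t+1$.
- **(E4)** Every decoy on a slow line with deadline $s$ is flagged at least $32L$ times during steps $s+1,\dots,k$.

Event (E1) fails with probability at most $1/(2k)$. In (E2), given the slots, each line succeeds independently with probability at least $e^{-2\gamma_tw_t}\ge k^{-2}$. So (E2) fails with probability at most $ke^{-k}$. Event (E3) fails with probability at most $k2^{-k^3}$. In (E4), each count is binomial with mean $64L$, so a Chernoff bound and a union bound give failure probability at most $2k^7e^{-8L}=2/k$.

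All four events therefore hold with probability $1-o(1)$. We assume them in D.3 and D.4.

### D.3 The Counters Keep Time

**Claim.** *For every $0\le t\le k$:*

*(a) $p_t(x_{\ell,j_t})\ge\delta/2$ for every line with deadline $s\ge t$;*

*(b) $\big|\log p_t(y_\ell)+(s-t+\frac12)M\big|\le2tK$ for the same lines;*

*(c) if $t\ge1$, the main multiplier at step $t$ lies in $[p_\star(u),2/\delta]$, and the kill multiplier lies in $[\beta,(\delta/2)^5]$.*

**Proof.** The case $t=0$ holds by construction. Suppose the claim holds before time $t$. By (a) at time $t-1$ and (E1)–(E3), the main and kill cells at step $t$ each contain a decoy of mass at least $\delta/2$. Both cells have mass at most one, which gives (c).

In particular, all main and kill multipliers so far lie in $[\beta,1/\beta]$. By (E1), the decoys in slot $j_t$ have not been in a birth cell before. So, for every line,
$$
e^{-M-K}\le p_{t-1}(x_{\ell,j_t})\le e^{-M+K}.\tag{5}
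$$
If $s\ge t$, then (b) at time $t-1$ gives $p_{t-1}(y_\ell)\le e^{-3M/2+2kK}\le e^{-M-K}$. The decoy thus holds at least half the mass of its birth cell, which proves (a). The multiplier of that cell lies in
$$\big[\tfrac\delta2e^{M-K},\,e^{M+K}\big]\subseteq\big[e^{M-2K},\,e^{M+2K}\big],$$
which proves (b). ∎

Now consider a line after its deadline $s$. By (b), $p_s(y_\ell)\ge e^{-M/2-2kK}=e^{-2M/3}$. Suppose that $t>s$ and $p_{t-1}(y_\ell)\ge e^{-2M/3}$. Then (5) and $K\le M/12$ give
$$p_{t-1}(x_{\ell,j_t})\le e^{-M/4}\,p_{t-1}(y_\ell).$$
Hence $p_t(y_\ell)\ge\delta/2\ge e^{-2M/3}$ and $p_t(x_{\ell,j_t})\le e^{-M/4}$. By induction, this holds for all $s<t\le k$. Afterwards the decoy meets only main and kill multipliers, so
$$
p_k(x_{\ell,j_t})\le e^{-M/4+K}\le e^{-M/6}\qquad(s<t\le k).\tag{6}
$$

### D.4 Only Fast Decoys Remain

Define $t_0=0$ and $t_{r+1}=\min\{t_r+w_{t_r},k\}$. Since $w_t\ge L/(2\gamma_t)\ge(k-t)/128$, this sequence reaches $k$ in at most $G$ moves.

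By (E1) and (E2), some decoy in slot $j_{t_r}$ with deadline $t_r$ stays in the main cell throughout steps $t_r+1,\dots,t_{r+1}$. Its mass starts at $\delta/2$ or more, by (a), and ends at one or less. The main multipliers over this interval therefore have product at most $2/\delta$. Over all $k$ steps, their product is at most $(2/\delta)^G$. Since $u$ is always in the main cell,
$$p_k(u)\le\delta/2.$$

Each main multiplier is at least $1-3k^{-4}$, so their product over any subset of the steps is at most $2(2/\delta)^G$.

Take a decoy on a slow line with deadline $s$. If its slot is drawn after step $s$, then (6) bounds its final mass. Otherwise, its mass at time $s$ is at most one, and by (E4) it later enters the kill cell at least $32L$ times. By (c), its final mass is at most
$$
2(2/\delta)^G(\delta/2)^{160L}\le2(\delta/2)^{32L-1}.
$$
Summing over at most $2k^7$ decoys, the slow decoys have total mass $o(1)$. The counters and $z$ have total mass at most $n\delta+\beta=o(1)$, since their cells have just been fitted. Thus the fast decoys carry mass $1-o(1)$ under $p_k$.

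### D.5 Conclusion

An independent partition puts each fast decoy in the kill cell with probability at least $\frac12(1-k^{-3})$. The target of that cell is $\beta=o(1)$. Hence the expected total variation error of $p_k$ on an independent partition is at least $\frac12-o(1)$.

Finally, draw a list of $T=k^3$ independent partitions, and then $k+1$ independent uniform indices into it. With probability $1-o(1)$ the indices are distinct, in which case the selected partitions are independent. So some fixed list satisfies
$$
\mathbb E\,\frac1T\sum_{i=1}^T\mathrm{TV}(p_k^i,\mu_i)\ge\frac12-o(1).
$$
Jensen's inequality gives $\mathbb E V(p_k)\ge\frac14-o(1)$. Sampling without replacement changes the law of the ordering by $o(1)$ in total variation, so the same bound holds in that case. ∎

## Appendix E. Proofs for Section 6

**Proof of Theorem 6.** Let $\psi(r)=r-1-2\log\frac{1+r}2$. This function is convex, with $\psi'(r)=\frac{r-1}{r+1}$. For a target $\mu$, define
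$$
J_\mu(q)=\sum_c\mu(c)\,\psi\Big(\frac{q(c)}{\mu(c)}\Big).
$$
Its gradient is $-g$, with $g$ as in Scheme 2. For a distribution $q$, Pinsker's inequality gives
$$J_\mu(q)=2\,\mathrm{KL}\Big(\mu\,\Big\|\,\frac{\mu+q}2\Big)\ge\mathrm{TV}(q,\mu)^2.$$

Put $v=(1+r)/2$. Then
$$\psi(r)=2\int_1^v\frac{s-1}s\,ds\ge\frac{(v-1)^2}{\max\{v,1\}}.$$
Since $r\le\min\{v^2,2v\}$, it follows that $r\psi'(r)^2=r(v-1)^2/v^2\le2\psi(r)$. Summing over cells,
$$
\sum_cq(c)g(c)^2\le2J_\mu(q).\tag{7}
$$

Consider one step from $p$ to $p'$, with index $i$ and parameter $\theta\le1/4$. Write $q=p^i$ and $\mu=\mu_i$. We use $e^x\le1+x+x^2$ for $|x|\le1$, followed by convexity and (7):
$$
\begin{aligned}
\mathrm{KL}(\nu\|p)-\mathrm{KL}(\nu\|p')&=\theta\langle\nu^i,g\rangle-\log\sum_cq(c)e^{\theta g(c)}\\
&\ge\theta\langle\nu^i-q,g\rangle-\theta^2\sum_cq(c)g(c)^2\\
&\ge\theta(1-2\theta)J_\mu(q)-\theta J_\mu(\nu^i).
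\end{aligned}
$$
Run the scheme for one extra step, for the analysis only. Lemma 5 applies with $\Psi_i(p)=J_{\mu_i}(p^i)$, $a_t=\theta_t(1-2\theta_t)$ and $b_t=\theta_t$. For $n=k+2-s\in\{2,\dots,k+1\}$, we have $\theta_s/B_s=2/(n+1)$. Therefore
$$
1-\frac{a_s}{B_s}=\frac{n-1}{n+1}\Big(1+\frac n{(n-1)(k+1)}\Big)\le\frac{n-1}{n+1}\,e^{2/(k+1)} .
$$
The product of these factors is at most $2e^2/((k+1)(k+2))$, and $a_{k+1}\ge1/(8(k+1))$. Hence
$$\mathbb E V(p_k)\le\frac{16e^2H}{k+2}\le\frac{120H}{k+2}.\qquad∎$$

**Optimality.** This is the usual unseen-coordinate argument. Let $m=\lfloor H\rfloor$ and $T=k+1$, and let $p_0$ be uniform on $\{0,1\}^m$. Let $p_\star$ be a product distribution whose means are drawn independently and uniformly from $\{1/4,3/4\}$. Then $\mathrm{KL}(p_\star\|p_0)\le m\le H$. Take the $m$ coordinate partitions together with $T-m$ one-cell partitions.

Each coordinate remains unseen after $k$ draws with probability at least $1/e$. In that case, any estimate of its mean has expected squared error at least $1/16$. So, for every method, some choice of the means forces
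$$\mathbb E V\ge\frac{m}{16e(k+1)}=\Omega(H/k).\qquad∎$$
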